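# Finite-Time Arrival in Model Predictive Path-Following Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the reference generated by predictive path following ever reaches the end of the path. We consider control-affine plants, quadratic penalties, a forward-motion constraint, and an integrator chain of length at least two whose input is penalized but not bounded. The path ends at an interior steady state with controllable and observable linearization. We also impose a coupling condition and local conditions on the terminal ingredients. We prove that optimal references starting near the end with small cost arrive within a time independent of the initial state and the horizon if and only if neither of two linear quadratic regulators has a real pole. In that case, for any sampling period and all sufficiently long horizons, every convergent nominal closed-loop solution of finite cost arrives in finite time. Otherwise, a convergent infinite-horizon optimal solution either arrives or decays at every rate below that of the slowest real pole. For undamped mechanical systems with position penalties, the pole condition holds exactly when the chain length is even, whatever the weights.

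## I. Introduction

A path-following controller steers an output along a curve and chooses how fast the reference point moves. The model predictive path-following control (MPFC) scheme of Faulwasser and Findeisen [1] makes this choice by optimization. The path parameter $\theta$ is generated by an integrator chain, may only move forward, and is drawn to its final value $0$ by the cost. The guarantees in [1], [2] are asymptotic. A tool that must finish one contour before starting the next needs more: *does the reference ever arrive?*

Experience with quadratic costs suggests that it does not. However, omit the plant and minimize $\int_0^\infty(\theta^2+\ddot\theta^2)\,dt$, starting at rest, subject to $\theta\le0\le\dot\theta$. The minimizer is

$$\theta(t)=\theta(0)\,\frac{\sin\tau\cosh\tau-\cos\tau\sinh\tau}{\sinh\pi},\qquad \tau=\pi-t/\sqrt2,$$

until $t_*=\sqrt2\pi$, and zero afterwards. Indeed, the first variation towards any admissible $\tilde\theta$ is $-2\theta^{(3)}(t_*^-)\tilde\theta(t_*)\ge0$. The arrival time is finite and independent of the distance. With a plant the outcome is less clear, since a lagging plant gives the reference a reason to wait.

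Finite-time convergence is usually built into the design. Examples are a separate governor for the path parameter [3], costs of suitable homogeneity [4], nonsmooth tracking terms [5], and singular optimal control problems [6]. The closest mathematical results are the compact-support theorems of Brézis [7] and Bernis [8], which rely on a forcing term of definite sign or a sublinear term. Our cost has neither. Finite horizons are also known to be exact for constrained linear quadratic regulation when the target lies inside the constraints [9], whereas the end of a path lies on their boundary.

The present paper gives a necessary and sufficient condition for uniform arrival, under the assumptions of Section II, and carries arrival over to the sampled-data closed loop. To our knowledge, neither was previously known, even for linear plants. We make no assumption on the junctions with the constraint $\dot\theta\ge0$, which can accumulate for constraints of higher order [10].

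Section II states the problem, and Section III analyzes the marginal cost of progress along the path. Section IV contains the main results. Section V applies them to the robot of [1].

### Notation

We write $D=d/dt$, $\phi^a=\phi(\cdot-a)$ and $|u|_R^2=u^TRu$. The letters $K$ and $c$ denote positive constants that may change between lines. They, and the constants in $O(\cdot)$, do not depend on the trajectory or the horizon. Fix a smooth nondecreasing $\zeta_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The *cutoff for* $[s,s+h]$ is $\zeta(t)=\zeta_0((t-s)/h)$.

## II. The Arrival Problem

As in [1], consider the augmented system

$$\dot x=f(x)+g(x)u,\qquad \theta^{(r)}=v,\qquad e=y(x)-p(\theta),$$

where $x\in\mathbb R^n$, $r\ge2$, and $p$ parametrizes the path on $[\theta_0,0]$. Put $z=(\theta,\dots,\theta^{(r-1)})$ and $\chi=(x,z)$. The constraints are

$$x\in\mathcal X,\qquad u\in\mathcal U,\qquad \theta_0\le\theta\le0,\qquad\dot\theta\ge0 .$$

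The stage cost is

$$F=\tfrac12\big(|w(x,\theta,\dot\theta)|^2+q\theta^2+|u|_R^2+\rho v^2\big),\qquad q,\rho>0,\quad R\succ0 .$$

Typically $w=Q^{1/2}e$, or $w=Q^{1/2}(e,\dot e)$ when $\dot e$ does not depend on $u$.

The optimal control problem (OCP) minimizes $\int_0^TF\,dt+E(\chi(T))$ over measurable $u$ and $v\in L^2$, subject to the constraints and $\chi(T)\in\mathcal E$. We allow $T=\infty$, in which case $E$ and $\mathcal E$ are omitted. MPFC solves the OCP at the times $t_j=j\delta$ and applies the result until $t_{j+1}$.

In [1], $v$ is also confined to a compact set to exclude impulses. Here the weight $\rho$ serves that purpose, and our results do not cover such a bound.

Along an optimal trajectory define

$$V(t)=\int_t^TF\,d\tau+E(\chi(T)),\qquad\nu=\sqrt V .$$

The trajectory is *$\varepsilon$-small* if $|x(0)|+\nu(0)\le\varepsilon$. It *arrives* when $\theta=0$. The constraints then keep $z$ at zero.

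**Problem 1 (Uniform arrival).** *Decide whether there are $\varepsilon,T_*>0$ such that every $\varepsilon$-small optimal trajectory with horizon $T\in[T_*,\infty]$ has $\theta(T_*)=0$.*

**Assumption 1 (Final steady state).** *The maps $f,g,w$ are smooth, $w$ is affine in $\dot\theta$, $f(0)=0$ and $w(0)=0$. The set $\mathcal X$ is closed, $\mathcal U$ is compact and convex, and both are neighborhoods of $0$. In the linearization*

$$\dot x=Ax+Bu,\qquad w=Cx+b(D)\theta,\qquad b(\lambda)=b_0+\lambda b_1,$$

*the pair $(A,B)$ is controllable and $(A,C)$ is observable.*

**Assumption 2 (Terminal ingredients).** *We have $E\ge0$. For small $x$, we have $(x,0)\in\mathcal E$ and $E(x,0)\le K|x|^2$. For small $\chi=(x,z)\in\mathcal E$, we have $E(x,0)\le E(x,z)+K|\chi||\theta|$.*

This covers schemes without terminal ingredients. It also covers any smooth $E\ge0$ with $E(0)=0$, combined with a region that contains the small states $(x,0)$ and on which $|z|\le K|\theta|$. The region constructed in [1] is of this kind.

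Two unconstrained linear quadratic regulators belong to the linearization. The *free regulator* optimizes $u$ and $v$. The *frozen regulator* optimizes $u$ with $\theta\equiv0$. Its Hamiltonian matrix is

$$H=\begin{pmatrix}A&-BR^{-1}B^T\\-C^TC&-A^T\end{pmatrix},$$

which has no eigenvalue on the imaginary axis.

**Assumption 3 (Coupling).** *If $(x,\mu)$ is an eigenvector of $H$ with eigenvalue $\lambda$, then $b(-\lambda)^TCx\ne0$.*

Write $\omega=(x,\mu)$, $\mathsf B=(0\ \ C)^T$ and $\mathsf C=(C\ \ 0)$. The optimality system of the free regulator is

$$\dot\omega=H\omega-\mathsf B\,b(D)\theta,\qquad b(-D)^T\big(\mathsf C\omega+b(D)\theta\big)+q\theta+\rho(-D^2)^r\theta=0. \tag{1}$$

An eigenvector violating Assumption 3 gives a solution of (1) with $\theta\equiv0$. The assumption therefore holds whenever the two regulators have no common pole.

With $G(\lambda)=C(\lambda I-A)^{-1}B$, eliminating $\omega$ from (1) gives $W(D)\theta=0$, where

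$$W(\lambda)=q+\rho(-\lambda^2)^r+b(-\lambda)^T\big(I+G(\lambda)R^{-1}G(-\lambda)^T\big)^{-1}b(\lambda). \tag{2}$$

Set $M(\lambda)=\det(\lambda I-H)/\det H$ and $N=MW$. By the Schur complement formula, $N$ is proportional to the characteristic polynomial of (1). Thus $M$ and $N$ are even polynomials of degrees $2n$ and $2n+2r$. Their stable roots are the closed-loop poles of the frozen and free regulators. Moreover, $M(0)=1$ and $N(0)\ge q$.

Let $\hat\sigma\in(0,\infty]$ be the smallest modulus of a real pole of either regulator, with $\hat\sigma=\infty$ if there is none. Then $M,N>0$ on $(-\hat\sigma,\hat\sigma)$.

Assumptions 1–3 are in force from now on. "Small" means $\varepsilon$-small for a sufficiently small $\varepsilon$, and horizons are at least $2$.

## III. The Price of Progress

### A. Basic Estimates

Since $|\theta|$ is nonincreasing, the usual interpolation inequality gives, for $0\le j\le r$,

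$$\int_s^{s+h}|\theta^{(j)}|^2\le Kh^{2r-2j}\Big(\int_s^{s+h}v^2+h^{1-2r}\theta(s)^2\Big). \tag{3}$$

Let $\zeta$ be the cutoff for $[s,s+h]$, with $h\le1$. To *stop* a trajectory at $s$, replace $\theta$ by $(1-\zeta)\theta$, which still moves forward. Also steer the plant to $0$ in unit time with $|x|+|u|\le K|x(s)|$. Controllability permits this when $x(s)$ is small.

**Lemma 1 (A priori estimates).** *There is $\alpha>0$ such that every small optimal trajectory has a costate $\mu$ with the following properties. For $0\le s\le T-1$, $s\le t\le T$ and $0<h\le1$,*

$$V(s)\le K\Big(|x(s)|^2+\int_s^{s+h}v^2+h^{1-2r}\theta(s)^2\Big), \tag{4}$$

$$|\omega(t)|+|z(t)|+|u(t)|+\nu(t)\le Ke^{-\alpha(t-s)}\nu(s), \tag{5}$$

$$\dot\omega=H\omega-\mathsf B\,b(D)\theta+O(|\omega|^2+|z|^2). \tag{6}$$

The proof is in Appendix A. The next lemma is a variant of Stampacchia's iteration [11].

**Lemma 2 (Iteration).** *Given $\vartheta\in[0,1)$ and $K_0,k,h_0>0$, there is $\eta>0$ with the following property. If $\Phi:[0,h_0]\to[0,\eta]$ is nonincreasing and*

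$$\Phi(s+h)\le\vartheta\Phi(s)+K_0h^{-k}\Phi(s)^2\qquad(0\le s<s+h\le h_0),$$

*then $\Phi(h_0)=0$.*

*Proof.* Let $\beta^k=(1+\vartheta)/2$ and $s_j=h_0(1-\beta^j)$. Choose $\eta$ with $K_0(h_0(1-\beta))^{-k}\eta\le(1-\vartheta)/2$. Induction gives $\Phi(s_j)\le\eta\beta^{kj}$. ∎

### B. A Price Gap Forces Arrival

Along a small optimal trajectory define

$$P(t)=F_{\dot\theta}(t)+\int_t^TF_\theta\,d\tau,\qquad \Pi[\phi]=\int\big(P\phi+\rho v\,\phi^{(r-1)}\big)\,dt .$$

Thus $\Pi[\phi]$ is the marginal running cost of adding $\phi$ to the path speed while keeping the plant trajectory fixed. We call it the *price* of $\phi$. A *bump* is a nonnegative function in $C_c^{r-1}(\mathbb R)$ with integral one. Put

$$Z(s)=\sup_{[s,T]}|z|+\|\theta\|_{L^1(s,T)}+\|v\|_{L^2(s,T)}+|x(T)|,$$

where $\chi(\infty)=0$. By (5), for $s_0\le s\le T-1$,

$$\sup_{[s,T]}|P|+Z(s)\le Ke^{-\alpha(s-s_0)}\nu(s_0). \tag{7}$$

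**Lemma 3 (Capture).** *For every $\kappa\ge1$ there is $\eta>0$ with the following property. Let $s\le T-1$, and let $\phi$ be a bump supported in $[0,s]$ with $\|\phi\|_{H^{r-1}}\le\kappa$. If a small optimal trajectory satisfies, for some $\gamma>0$,*

$$\Pi[\phi]+\gamma\le\min\Big\{0,\inf_{[s,T]}P\Big\},\qquad(1+s)Z(s)\le\eta\gamma,$$

*then $\theta(s+1/\kappa)=0$.*

*Proof.* Constants in this proof may depend on $\kappa$. Let $\zeta$ be the cutoff for an interval $[s',s'+h]\subset[s,s+1/\kappa]$, and put

$$m=|\theta(T)|+\int_{s'}^T\zeta\dot\theta .$$

Then $|\theta(s'+h)|\le m\le Z(s)$. We move this much progress to the bump. That is, keep $x$ and $u$, and set $\tilde\theta=\theta+\Delta$, where

$$\Delta(0)=0,\qquad\dot\Delta=m\phi-\zeta\dot\theta .$$

The new timing has the same initial state, moves forward, and vanishes after $s'+h$. It is admissible by Assumption 2. Since $0\le\Delta\le\min\{m,|\theta|\}$,

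$$\int\big(\Delta^2+\dot\Delta^2+m^2|\phi^{(r-1)}|^2\big)\le K(1+s)mZ(s).$$

The terminal penalty increases by at most $KmZ(s)$. Fubini's theorem gives $\int(F_\theta\Delta+F_{\dot\theta}\dot\Delta)=\int P\dot\Delta$. Optimality and Taylor's formula therefore yield

$$0\le m\Pi[\phi]-\int P\zeta\dot\theta+K(1+s)mZ(s)+\frac\rho2\Big(\int_{s'}^{s'+h}\tilde v^2-\int_{s'}^Tv^2\Big).$$

The first two terms sum to at most $-\gamma m$. The third is at most $\gamma m/2$ if $\eta$ is small. Estimating $\tilde v=D^{r-1}((1-\zeta)\dot\theta)$ by (3), we obtain

$$\gamma|\theta(s'+h)|+\rho\int_{s'}^Tv^2\le K\Big(\int_{s'}^{s'+h}v^2+h^{1-2r}\theta(s')^2\Big).$$

Hence $\Phi(t)=|\theta(t)|/\gamma+\rho\gamma^{-2}\int_t^Tv^2$ satisfies

$$\Phi(s'+h)\le K\big(\Phi(s')-\Phi(s'+h)\big)+Kh^{1-2r}\Phi(s')^2 .$$

Since $\Phi(s)\le\eta+\rho\eta^2$, Lemma 2 applies with $\vartheta=K/(K+1)$. ∎

### C. Existence of a Price Gap

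Put $Y(t)=\int_t^T|\theta|$, so that $\dot Y=\theta$. Put also $\mathcal R(t)=V(t)+\nu(T-1)$, omitting the last term if $T=\infty$.

**Lemma 4 (Price equation).** *Small optimal trajectories have the following properties.*

*i) If $\psi\in C_c^{2n+2r}(\mathbb R)$ is supported in $[0,T-1]$, then*

$$\Pi[M(D)\psi]+\int Y\,N(D)\psi=O\Big(\sum_{j\le2n}\int|\psi^{(j)}|\,\mathcal R\Big). \tag{8}$$

*ii) There are fixed $\phi_1,\dots,\phi_{2n}\in C_c^\infty(2,3)$ such that, for $0\le a\le T-4$ and $0<h\le1$,*

$$\nu(a+3h)\le Kh^{-r-1}\Big(Y(a+h)+\sum_i|\Pi[\phi_i^a]|+\mathcal R(a)\Big). \tag{9}$$

*Proof.* i) Let $w_1=\mathsf C\omega+b(D)\theta$. By (5),

$$P=b_1^Tw_1+\int_t^T(b_0^Tw_1+q\theta)+O(V(t)).$$

Integrating (6) expresses $\int_t^T\omega$ as $-H^{-1}\omega(t)$, plus terms linear in $Y$ and $\theta$, plus $O(\mathcal R)$. As a distribution, $\Pi=P+\rho(-1)^{r-1}D^{2r}Y$. Consequently, on $(0,T-1)$,

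$$\begin{aligned}(D-H)\omega&=-\mathsf B\,b(D)DY+O(\mathcal R),\\ \Pi&=\xi^T\omega+\mathsf q(D)Y+O(\mathcal R),\end{aligned} \tag{10}$$

where $\mathsf q$ is a polynomial and $\xi^T=b_1^T\mathsf C-b_0^T\mathsf CH^{-1}$.

To identify the transfer function, insert $Y=e^{\lambda t}$ with $\operatorname{Re}\lambda<0$ and $T=\infty$ into the linear parts. This gives $P=-(b(-\lambda)^Tw_1+q\theta)/\lambda$, and hence $\Pi=-W(\lambda)Y$.

The matrix $M(\lambda)(\lambda I-H)^{-1}$ is a polynomial of degree less than $2n$. Applying $M(D)$ to (10) therefore shows that $M(D)\Pi+N(D)Y$ is a sum of derivatives, of order at most $2n$, of functions that are $O(\mathcal R)$. Test with $\psi$ and use that $M$ and $N$ are even.

ii) On an eigenvector of $H$ we have $\xi^T\omega=-b(-\lambda)^TCx/\lambda\ne0$. Hence $(H,\xi^T)$ is observable, and we can choose $\phi_i$ so that $\int\phi_i(t)\,\xi^Te^{H(t-3)}dt$ is the $i$th unit row vector.

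Write $d=|\theta(a+2h)|$, so that $d\le Y(a+h)/h$. The integral of $|\theta|+\dot\theta$ over $[a+2h,a+3]$ is at most $4d$. On that interval, (6) gives

$$\omega(t)=e^{H(t-a-3)}\omega(a+3)+O(d+\mathcal R(a)).$$

By (10), $\Pi[\phi_i^a]=\omega_i(a+3)+O(Y(a+h)+d+\mathcal R(a))$. Therefore

$$X:=\sup_{[a+2h,a+3h]}|x|\le K\Big(h^{-1}Y(a+h)+\sum_i|\Pi[\phi_i^a]|+\mathcal R(a)\Big).$$

We finish by hole filling, as in [12]. For $a+2h\le s<s'\le a+3h$, combine (4) with $\int_s^{s'}v^2\le K(V(s)-V(s'))$. This gives

$$V(s')\le\vartheta V(s)+X^2+(s'-s)^{1-2r}d^2$$

for a fixed $\vartheta<1$. Iterate along $s_j=a+2h+\beta^jh$, where $\beta<1$ and $\vartheta\beta^{1-2r}<1$. The result is $V(a+3h)\le K(X^2+h^{1-2r}d^2)$, which proves (9). ∎

The next proof uses a test function on which $M(D)$ and $N(D)$ are both nonnegative. This is a continuous form of Poincaré's idea of multiplying a polynomial so that its coefficients become positive; compare [13].

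**Lemma 5 (Price gap).** *Suppose $\hat\sigma=\infty$. There are $L,\kappa\ge1$ and $c>0$ with the following property. Every small optimal trajectory with $T\ge L+1$ and $\nu(2)>0$ admits a bump $\phi$ supported in $[0,L]$ such that*

$$\|\phi\|_{H^{r-1}}\le\kappa,\qquad\Pi[\phi]\le-c\,\nu(2).$$

*Proof.* For an integer $k>2n+2r$, let $\psi(t)=\sin^k(t/k)$ on $[0,k\pi]$ and $\psi=0$ elsewhere. With $\tau=\cot(t/k)$ we have $\psi^{(j)}=p_j(\tau)\psi$, where

$$p_0=1,\qquad p_{j+1}=\tau p_j-(1+\tau^2)p_j'/k .$$

Thus $\deg p_j\le j$, and $p_j\to\tau^j$ coefficientwise as $k\to\infty$. On the real axis, $M(\tau)\ge c(1+|\tau|)^{\deg M}$, and likewise for $N$. We can therefore fix $k$ such that

$$\phi_0:=M(D)\psi\ge c\psi,\qquad N(D)\psi\ge c\psi .$$

Take $L\ge k\pi+1$, and rescale the functions of Lemma 4 so that $|\phi_i|\le\phi_0/2$. Let $\gamma\ge0$ be the least nonnegative number such that

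$$\Pi[(\phi_0\pm\phi_i)^a]\ge-\gamma$$

for both signs, all $i\ge1$ and all $a\in[0,1]$. Then $|\Pi[\phi_i^a]|\le\Pi[\phi_0^a]+\gamma$.

Since $Y$ is nonnegative and nonincreasing, $\int Y\psi^a\ge ch^{k+1}Y(a+h)$ for $h\le1$. Hence (8) gives

$$ch^{k+1}Y(a+h)+|\Pi[\phi_i^a]|\le\gamma+K\mathcal R(a).$$

With $\gamma'=\gamma+\nu(T-1)$, inequality (9) becomes

$$\nu(a+3h)\le Kh^{-k-r-2}\big(\gamma'+\nu(a)^2\big),\qquad a\in[0,1]. \tag{11}$$

If $\nu(1)^2>\gamma'$, then (11) and Lemma 2, applied to $\nu$ on $[0,1]$, give $\nu(1)=0$. This is a contradiction, so $\nu(1)^2\le\gamma'$. Taking $a=1$ and $h=1/3$ in (11) gives $\nu(2)\le K\gamma'$.

By (5), $\nu(T-1)\le Ke^{-\alpha T}\nu(2)$. For large $L$ this term can be absorbed, and $\gamma\ge c\nu(2)$ follows. Normalizing a function $(\phi_0\pm\phi_i)^a$ whose price is $-\gamma$ gives the bump. ∎

## IV. Conditions for Finite-Time Arrival

### A. A Necessary and Sufficient Condition

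**Theorem 1 (Uniform arrival).** *Under Assumptions 1–3, uniform arrival holds if and only if neither the free nor the frozen regulator has a real closed-loop pole. If one of them does, uniform arrival fails already for $T=\infty$.*

*Proof.* Step 1 (Sufficiency): If $\nu(2)=0$, the reference has arrived at time $2$. Otherwise take the bump of Lemma 5 and put $\gamma=c\nu(2)/2$. By (7), there is $s\ge L$, independent of the trajectory and the horizon, such that

$$\sup_{[s,T]}|P|\le\gamma,\qquad(1+s)Z(s)\le\eta\gamma$$

whenever $T\ge s+1$. Lemma 3 gives arrival by $T_*=s+1$.

Step 2 (Necessity for the linearization): Suppose there is a real pole $-\sigma$, and fix any $T_*$. We construct a forward-moving, exponentially decaying trajectory of the linearization with bounded inputs. Its cost will be lower, by a positive margin, than that of every forward-moving trajectory from the same state $\chi_0$ that arrives by $T_*$.

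First let $-\sigma$ be a pole of the frozen regulator, with real eigenvector $\omega_0$ of $H$. By Assumption 3 we may choose its sign so that $p_*=\xi^T\omega_0>0$. Let $(x^0,u^0)$ be the corresponding optimal motion. Start the plant at $x^0(0)$ and the reference at rest at $-\eta$. Write any finite-cost trajectory as

$$(x,u,\theta)=(x^0,u^0,0)+\eta(\tilde x,\tilde u,\tilde\theta).$$

By optimality of $u^0$, its cost equals

$$J(\eta)+\eta p_*\int_0^\infty e^{-\sigma t}\,\dot{\tilde\theta}\,dt+\eta^2\mathcal Q[\tilde x,\tilde u,\tilde\theta],$$

where $J(\eta)$ is independent of the trajectory and $\mathcal Q\ge0$. Arrival by $T_*$ makes the integral at least $e^{-\sigma T_*}$. Now take $\tilde x=0$, $\tilde u=0$ and a fixed smooth $\tilde\theta$ that moves from $-1$ to $0$ during $[T_*+1,T_*+2]$. Its integral is at most $e^{-\sigma(T_*+1)}$, so it has the required margin for small $\eta$.

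If only the free regulator has a real pole, its eigenmotion has $\theta\not\equiv0$, since otherwise $-\sigma$ would be an eigenvalue of $H$. Scale it so that $\theta=-e^{-\sigma t}$. It moves forward and is the unconstrained minimizer. By completion of squares, the excess cost of another trajectory is a weighted squared $L^2$ norm of its deviation from the optimal feedback. The value $\theta(T_*)$ depends continuously on that deviation, which gives the margin.

Step 3 (Return to the nonlinear plant): Start at $\varepsilon\chi_0$, and choose $K_0$ with $A+BK_0$ Hurwitz. Given a trajectory of either plant with cost $O(\varepsilon^2)$, drive the other plant with the same timing and the input $u+K_0(x'-x)$, where $x'$ is its own state.

By (12) in Appendix A, the two states differ by $O(\varepsilon^2)$ in $L^2\cap L^\infty$. The costs therefore differ by $O(\varepsilon^3)$, whereas the margin is of order $\varepsilon^2$. The nonlinear counterpart of the trajectory from Step 2 is admissible for small $\varepsilon$.

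An optimal trajectory exists by the direct method. Indeed, minimizing sequences are bounded in $H^1$, the inputs enter affinely, and $\mathcal U$ is closed and convex. This trajectory is $O(\varepsilon)$-small and cannot arrive by $T_*$. ∎

**Remark 1 (A point terminal constraint is lossless).** It is observed in [1] that ellipsoidal terminal regions collapse to a point in the $z$-directions. If $\hat\sigma=\infty$, this collapse costs nothing near the end of the path. Take $\mathcal E=\{z=0\}$, and let $E$ be the optimal infinite-horizon cost from $(x,0)$. The finite-horizon value is then at least the infinite-horizon value. By Theorem 1 for the infinite horizon, the two agree for $T\ge T_*$ at every state with a small infinite-horizon optimal trajectory.

### B. Extension to the Closed Loop

Arrival of every prediction does not by itself imply arrival in closed loop, since replanning might postpone it forever. The following estimate, proved in Appendix B, lets us exclude this.

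**Lemma 6 (Comparison).** *Two small optimal trajectories with the same initial state and horizons at least $S+1$ satisfy*

$$\|\chi^1-\chi^2\|_{H^1(0,S)}\le K\big(\nu_1(S)+\nu_2(S)\big),$$

*with $K$ independent of $S$.*

**Theorem 2 (Arrival of MPFC).** *Let Assumptions 1–3 hold, and suppose neither regulator has a real pole. For every $\delta>0$ there are $\varepsilon,S,T_\delta>0$ such that the following holds for all finite $T\ge T_\delta$. If the prediction made at $t_k$ is $\varepsilon$-small, then the nominal closed loop has $\theta(t)=0$ for $t\ge t_k+S$.*

*In particular, every closed-loop solution with $\int_0^\infty F\,dt<\infty$ and $x(t)\to0$ arrives in finite time.*

*Proof.* Take $t_k=0$. Let $\chi^j,\nu_j,P_j,\Pi_j,Z_j$ refer to the prediction made at $t_j$, in absolute time. Constants may depend on $\delta$. Let $t_m$ be the first sampling instant after $T_*$, and put $\bar\nu=\nu_0(t_m)$. By Theorem 1, $z^0=0$ on $[t_m,T]$.

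Step 1 (A favorable sampling interval): Suppose $\bar\nu>0$. After $t_m$, equation (6) gives $|\dot\omega|\le K|\omega|$. Together with (4) and (5), this yields

$$\bar\nu\le K|\omega(t_m)|\le K|\omega(t_m+2)|\le K\nu_0(t_m+2).$$

Apply Lemma 5 to the tail from $t_m$. Since $v=0$ there, $P_0\le-c\bar\nu$ at some point of that tail.

On $[t_m,T]$, both $P_0$ and the nondecreasing function

$$\underline P(t)=\min\Big\{0,\inf_{[t,T]}P_0\Big\}$$

have Lipschitz constant at most $K\bar\nu$. We have $\underline P(t_m)\le-c\bar\nu$. By (7), $\underline P(S)\ge-c\bar\nu/2$ at a sampling instant $S>t_m$ that is independent of $T$ and the trajectory. Hence some $j$ with $t_m\le t_j<S$ satisfies

$$\underline P(t_{j+1})-\underline P(t_j)\ge4\gamma,\qquad\gamma=\frac{c\delta\bar\nu}{8S}.$$

Thus $\underline P(t_j)=P_0(t^*)$ for some $t^*\in[t_j,t_{j+1})$. Put $h=\min\{1,\gamma/(K\bar\nu)\}$, which does not depend on the trajectory. The Lipschitz bound gives $t_{j+1}-t^*\ge4h$. For a fixed bump $\phi$ translated to $[t^*,t^*+h]$, and for $s=t_{j+1}-h$, it also gives

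$$\Pi_0[\phi]+2\gamma\le\underline P(s).$$

Step 2 (Replanning changes little): Stopping one prediction at the next sampling instant gives an admissible next prediction. Hence all predictions up to time $S$ are small if $\varepsilon$ is small enough.

For $t_{i+1}\le S$, let $d_i=\|\chi^{i+1}-\chi^i\|_{H^1(t_{i+1},T-1)}$. Lemma 6 and (5) give

$$d_i\le Ke^{-\alpha T}\big(\nu_i(S)+\nu_{i+1}(S)\big).$$

By (4), $\nu_{i+1}(S)\le K(\nu_i(S)+d_i)$. For large $T$ it follows that $\nu_{i+1}(S)\le K\nu_i(S)$. There are at most $S/\delta$ steps, so for all $t_i\le S$,

$$\|\chi^i-\chi^0\|_{H^1(t_i,T-1)}+\nu_i(T-1)\le Ke^{-\alpha T}\bar\nu .$$

This step also applies when $\bar\nu=0$. In that case it shows that the closed loop has arrived at $t_m$.

Step 3 (Capture): Suppose again that $\bar\nu>0$. By Step 2, (5) and the Cauchy–Schwarz inequality, each of

$$\sup_{[t_j,T-1]}|P_j-P_0|,\quad\sup_{[T-1,\,t_j+T]}|P_j|,\quad|\Pi_j[\phi]-\Pi_0[\phi]|,\quad Z_j(s)$$

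is at most $K\sqrt T e^{-\alpha T}\bar\nu$. For large $T$, Lemma 3 therefore applies to prediction $j$, with gap $\gamma$ and a fixed $\kappa\ge1/h$. This prediction arrives by $t_{j+1}$, that is, within the part that is applied.

For the final assertion, stop the closed-loop trajectory at $t_k$. This bounds the optimal value there by $K(|x(t_k)|^2+\int_{t_k}^{t_k+1}F)$, which tends to zero. ∎

### C. Real Poles

Real poles destroy uniformity. On the infinite horizon, however, only fast solutions can avoid arriving.

**Theorem 3 (Arrival or fast decay).** *Under Assumptions 1–3, consider an optimal trajectory for $T=\infty$ with finite cost and $x(t)\to0$. Either it arrives in finite time, or $\chi(t)=O(e^{-\sigma t})$ for every $\sigma<\hat\sigma$.*

*Proof.* Fix $0<\sigma<\hat\sigma$; constants may depend on $\sigma$. Discard an initial segment so that the trajectory is $\varepsilon$-small, and suppose it never arrives. By Lemma 3 and (7), $\Pi[\phi]\ge0$ for every bump supported in $[0,\infty)$. Put

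$$\psi_L(t)=\Big(\frac{\cosh(L/k)}{\cosh((t-L)/k)}\Big)^{k\sigma}.$$

Its logarithmic derivative $\tau$ lies in $[-\sigma,\sigma]$, and $\psi_L^{(j)}=(\tau^j+O(1/k))\psi_L$. For a fixed large $k$, both $M(D)\psi_L$ and $N(D)\psi_L$ are therefore at least $c\psi_L$, uniformly in $L$.

By truncation, (8) and the positivity of $\Pi$ extend to test functions that decay exponentially with their derivatives. Apply (8) to $\zeta_0\psi_L$, and put $\phi_0=\zeta_0M(D)\psi_L$. The terms supported in $[0,1]$ are bounded independently of $L$, so

$$\Pi[\phi_0]+c\int_1^\infty Y\psi_L\le K+K\int_0^\infty V\psi_L .$$

For any choice of signs, $|\sum_{a\in\mathbb N}\sum_i\pm\psi_L(a)\phi_i^a|\le K\phi_0$. Positivity of $\Pi$ then gives

$$\sum_{a,i}\psi_L(a)\,|\Pi[\phi_i^a]|\le K\Pi[\phi_0].$$

Multiply (9), with $h=1$, by $\psi_L(a)$ and sum over $a\ge1$. Since $V\le\varepsilon\nu$, the finite sum $\Sigma_L=\sum_{a\ge0}\psi_L(a)\nu(a)$ satisfies $\Sigma_L\le K+K\varepsilon\Sigma_L$. It is thus bounded in $L$ if $\varepsilon$ is small. Letting $L\to\infty$ gives $\sum_ae^{\sigma a}\nu(a)<\infty$, and (5) completes the proof. ∎

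### D. Mechanical Systems

**Proposition 1 (Parity of the timing law).** *Let Assumptions 1–3 hold. Suppose the linearized plant is $\mathsf M\ddot x_1+\mathsf Sx_1=\mathsf Gu$, with $x=(x_1,\dot x_1)$ and $\mathsf M$ invertible, and that $w$ depends only on $(x_1,\theta)$. Then, whatever the weights, uniform arrival holds if and only if $r$ is even.*

*Proof.* If $r$ is odd, the free regulator has odd order and hence a real pole.

Let $r$ be even. With $\Gamma=\operatorname{diag}(I,-I)$ we have $\Gamma A\Gamma=-A$, $\Gamma B=-B$ and $C\Gamma=C$. Suppose $H\omega=\lambda\omega$ with $\lambda$ and $\omega$ real. Multiply the first block row by $\mu^T\Gamma$, the second by $x^T\Gamma$, and subtract. This gives

$$|B^T\mu|_{R^{-1}}^2+|Cx|^2=0 .$$

The Hautus tests force $\omega=0$. The same argument applies to the augmented system, with input $(u,v)$ and output $(w,\sqrt q\,\theta)$, after extending $\Gamma$ by $\operatorname{diag}(1,-1,\dots,1,-1)$. Theorem 1 now applies. ∎

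The proposition requires neither full actuation nor minimum phase.

## V. Example: The Planar Robot

Consider the robot, path and terminal region of [1, Sec. V], with $E=0$ and without the bound on $v$. Here $r=2$, $q=5$, $R=10^{-3}I$ and $\rho=10^{-4}$. The weights on $e$ and $\dot e$ are $10^5$ and $q_d=10$.

At the final point the linearization is $\mathsf M\ddot x_1+\mathsf Sx_1=u$, where $\mathsf S$ is symmetric, $\|\mathsf S\|<1300$, and

$$\mathsf M\approx\begin{pmatrix}151.0&-0.99\\-0.99&122.5\end{pmatrix},\qquad p'(0)=\begin{pmatrix}1\\3\cos(\pi/5)\end{pmatrix}.$$

Assumptions 1 and 2 hold. Put $X=\lambda^2\mathsf M+\mathsf S$ and $\beta=10^5-q_d\lambda^2$. Then $M$ is proportional to $\det(X^2+10^3\beta I)$, and (2) becomes

$$W=5+\rho\lambda^4+\beta\,\varkappa,\qquad\varkappa=p'^TX^2(X^2+10^3\beta I)^{-1}p' .$$

For real $|\lambda|<100$ we have $\beta>0$, so $M\ne0$ and $W>0$. For real $|\lambda|\ge100$ we have $X\succeq120\lambda^2I$, so $M\ne0$ and $6.8\le\varkappa\le7$.

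To check Assumption 3, note that every eigenvalue of $H$ has nonreal $\lambda^2$. The position part of its eigenvector is nonzero and satisfies $X^2x_1=-10^3\beta x_1$. Also, $b(-\lambda)^TCx=-\beta p'^Tx_1$. If this vanished, $x_1$ would be a multiple of the normal $\mathsf n=(-3\cos(\pi/5),1)^T$. The Cayley–Hamilton theorem would then give

$$0=p'^TX^2\mathsf n=(\operatorname{tr}X)\,(p'^TX\mathsf n).$$

Both factors are real affine functions of $\lambda^2$ with nonzero slope, since $p'^T\mathsf M\mathsf n\approx-64$. Neither can vanish, so Assumption 3 holds. The same argument works for $q_d=0$.

Three conclusions follow.

1. With the published weights, $W(100)>0>W(101)$. Thus $100<\hat\sigma<101$, and arrival is not uniform. Still, every convergent infinite-horizon optimal motion of finite cost either arrives in finite time or has its whole state decay as $O(e^{-100t})$.
2. If $\rho\ge2\cdot10^{-3}$, then $W\ge\rho\lambda^4-70\lambda^2+7\cdot10^5>0$ for $|\lambda|\ge100$. Arrival is then uniform, and Theorem 2 applies.
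3. If $q_d=0$, the same holds for every $\rho>0$, by Proposition 1.

## VI. Conclusions

The forward-motion constraint can turn a quadratic cost into a finite-time timing law. Under Assumptions 1–3, the poles of two linear regulators decide whether arrival is uniform. When it is, arrival also survives replanning with long horizons. We have not treated a hard bound on the virtual input or plants that violate the coupling condition, and the constants $T_*$ and $T_\delta$ are not optimized.

## Appendix A: Proof of Lemma 1

Consider any trajectory with $|x(0)|^2+\int F\le\varepsilon^2$. Interpolation gives $\sup_I|z|^2\le K\int_IF$ on unit intervals $I$. Choose $L_0$ with $A-L_0C$ Hurwitz. While $|x|\le1$,

$$\dot x=(A-L_0C)x+L_0w+O(|u|+|z|+|x|^2).$$

A continuation argument gives

$$\|\chi\|_{L^\infty}+\|\chi\|_{L^2}+\|u\|_{L^2}\le K\varepsilon . \tag{12}$$

It follows that $\dot x-Ax=O(|u|+\varepsilon|x|)$ and $Cx=O(|w|+|z|+\varepsilon|x|)$. Observability on $I$ then yields

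$$\sup_I|\chi|^2\le K\int_IF . \tag{13}$$

Now let the trajectory be optimal. Stopping it at $s$ is admissible. By (3), and since $w$ is affine in $\dot\theta$, the remaining cost is bounded by the right-hand side of (4). This proves (4).

Taking $h=1$ and using (13) gives $V(s)\le K(V(s)-V(s+1))$. This proves (5) for $\nu$, and (13) then proves it for $\chi$.

Next fix $\theta(\cdot)$. On any finite interval $[0,T']$ with $2\le T'\le T$, the pair $(x,u)$ is optimal for its own endpoints, and $x$ stays in the interior of $\mathcal X$. The maximum principle [14] provides $(\mu_0,\mu)\ne0$ with $\mu_0\ge0$ such that

$$\dot\mu=-\big(\partial_x(f+gu)\big)^T\mu-\mu_0F_x^T,$$

and such that $u(t)$ minimizes $\frac{\mu_0}2|u|_R^2+\mu^Tg(x)u$ over $\mathcal U$.

Outside a set of measure $O(\varepsilon^2)$, the input is interior to $\mathcal U$, and there $g(x)^T\mu=-\mu_0Ru$. Hence

$$\|B^T\mu\|_{L^2(I)}+\|\dot\mu+A^T\mu\|_{L^2(I)}\le K\mu_0\Big(\int_IF\Big)^{1/2}+K\varepsilon\sup_I|\mu| .$$

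Controllability gives $\sup_I|\mu|\le K\mu_0(\int_IF)^{1/2}$. Thus $\mu_0>0$, and we normalize it to $1$.

Since $\mu$ is small, $u=-R^{-1}g(x)^T\mu$ almost everywhere. This proves the rest of (5), and Taylor expansion gives (6). For $T=\infty$, pass to a locally uniform subsequential limit of the costates as $T'\to\infty$. ∎

## Appendix B: Proof of Lemma 6

Stop both trajectories at $S$, with $h=1$, and extend them by zero. Their costs satisfy $J_i\le V_i(0)+KV_i(S)$. Their states and plant inputs are $O(\varepsilon)$ in $L^2\cap L^\infty$.

Denote their differences by $\Delta\chi,\Delta u,\Delta v$, and put $d^2=\|\Delta\chi\|_{H^1}^2+\|\Delta u\|_{L^2}^2$. We have $\Delta\chi(0)=0$ and

$$\Delta\dot x=A\Delta x+B\Delta u+O\big(\varepsilon(|\Delta x|+|\Delta u|)\big).$$

Let $F_2$ be the quadratic part of $F$. Interpolation and the output injection of Appendix A give $d^2\le K\int F_2(\Delta\chi,\Delta u,\Delta v)$. By Taylor's formula, the mean $(\bar\chi,\bar u,\bar v)$ of the two trajectories has cost at most

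$$\tfrac12(J_1+J_2)-\tfrac14\int F_2(\Delta\chi,\Delta u,\Delta v)+K\varepsilon d^2\le\tfrac12(J_1+J_2)-cd^2 .$$

The mean satisfies the timing constraints. It violates the plant equation by $O(|\Delta x|(|\Delta x|+|\Delta u|))$, which is $O(d^2)$ in $L^2$.

Drive the plant with $u=\bar u+K_0(x-\bar x)$, where $A+BK_0$ is Hurwitz. Then $\|x-\bar x\|_{H^1}\le Kd^2$. The resulting trajectory is admissible for both horizons, and its terminal penalty is $O(d^4)$. Its running cost differs from that of the mean by $O(\varepsilon d^2)$. Since $d=O(\varepsilon)$, optimality gives

$$V_i(0)\le\tfrac12(J_1+J_2)-cd^2,\qquad i=1,2 .$$

Adding the two inequalities yields $d^2\le K(V_1(S)+V_2(S))$. ∎
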